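# A Short Proof of the Consensus Criterion for Periodically Switching Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns undirected networks with positive semi-definite matrix weights. Pan, Shao, Mesbahi, Xi and Li showed that, when the weights are periodic and piecewise constant, average consensus holds if and only if the Laplacian of the integral network over one period has the consensus subspace as its null space. We give a short proof of this theorem. It examines one trajectory near one of its limit points, where moving away from that point costs at least as much in squared norm as it gains in squared distance. No transition matrix, eigenvalue, contraction factor or dwell time is used. The same argument characterizes average consensus under arbitrary measurable switching among finitely many such networks.

## I. Introduction

In a matrix-weighted network, neighboring agents compare their vector states through a positive semi-definite matrix. An edge may therefore be blind to some directions, and connectivity does not guarantee consensus. For a fixed network, the correct condition is that the null space of the matrix-valued Laplacian be the consensus subspace [1]. Pan et al. [2, Theorem 13] extended this criterion to periodically switching networks, with the Laplacian averaged over a period. Their proof forms a product of matrix exponentials, characterizes its top singular values by following a case of equality through the factors, and iterates the resulting contraction. The same method is used for cluster consensus in [3].

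The theorem can also be reached from earlier work. One route is persistency of excitation [4], [5], which was applied to scalar-weighted consensus in [6]. Another is the Krasovskii–LaSalle invariance principle for periodic systems. A third studies a limit point of a single trajectory, as in the convergence theorem for products of finitely many paracontractions [7]. The work closest to ours is that of Goebel and Sanfelice [8], who follow this third route for switching among finitely many convex gradient flows. Their Theorem 2.4, applied to quadratic functions, already yields the sufficiency part of the periodic criterion.

Our contribution is a shorter argument. Let $L(t)$ be the Laplacian, assumed to take finitely many values, and let $y$ be a fixed vector. While the state $x$ is near $y$,

$$
\frac{d}{dt}\|x-y\|^2\;\le\; y^\top L(t)y\;\le\;-\frac{d}{dt}\|x\|^2 .
$$

If $y$ is a limit point of $x$, the squared norm has almost nothing left to lose. The state then cannot leave $y$, and the middle term has a finite integral. For a periodic network, this puts $y$ in the null space of the averaged Laplacian.

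The use of a limit point is taken from [7], [8]. The left inequality is the standard convexity inequality for gradient flows, which [8] applies at minimizers. We apply it at a point not yet known to be a minimizer, and pair it with the right inequality. We have not found this step in the literature.

Notation is fixed in §II and the model in §III. The argument is given in §IV, and the periodic criterion is deduced in §V. Two examples appear in §VI, and §VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf{null}(M)$ for the null space of a matrix $M$. For symmetric $M$, the notation $M\succeq0$ (respectively $M\succ0$) means positive semi-definite (respectively positive definite). We need one standard fact.

**Lemma 1.** *If $M\succeq0$, then $y^\top My=0$ if and only if $My=0$.*

*Proof:* If $y^\top My=0$, then $y$ minimizes $z\mapsto z^\top Mz$, so the gradient $2My$ vanishes. The converse is clear. ∎

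## III. Problem Formulation

There are $n>1$ agents with states $x_i(t)\in\mathbb R^d$. The network $\mathcal G(t)$ assigns to each pair $i\ne j$ a symmetric $d\times d$ weight $A_{ij}(t)=A_{ji}(t)\succeq0$, which is zero when the edge is absent. The agents follow the protocol

$$
\dot x_i(t)=-\sum_{j\ne i}A_{ij}(t)\big(x_i(t)-x_j(t)\big). \tag{1}
$$

Stacking the states into $x\in\mathbb R^{dn}$ gives

$$
\dot x(t)=-L(t)x(t), \tag{2}
$$

where the matrix-valued Laplacian $L(t)$ is symmetric and satisfies

$$
z^\top L(t)z=\sum_{i<j}(z_i-z_j)^\top A_{ij}(t)(z_i-z_j)\ge0 . \tag{3}
$$

The weights are locally integrable throughout. The linear system (2) then has a unique, locally absolutely continuous solution on $[0,\infty)$ through any given state at any given time. Statements about derivatives hold almost everywhere; for piecewise constant weights, only the switching instants are excluded.

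**Definition 2.** The *consensus subspace* is $\mathcal R=\{z\in\mathbb R^{dn}: z_1=\dots=z_n\}$. System (2) *admits average consensus* if every solution converges to $x_f=\mathbf 1_n\otimes\frac1n\sum_i x_i(0)$, the orthogonal projection of $x(0)$ onto $\mathcal R$.

By (1), $L(t)$ vanishes on $\mathcal R$, so by symmetry its range lies in $\mathcal R^\perp$. Hence $x-x_f$ is a solution of (2) that remains in $\mathcal R^\perp$. Every solution also satisfies

$$
\frac{d}{dt}\|x\|^2=-2x^\top L(t)x\le0 . \tag{4}
$$

**Definition 3** ([2])**.** The *integral network* over $[a,b)$ has weights $\frac1{b-a}\int_a^bA_{ij}(t)\,dt$. Its Laplacian is $\widetilde L_{[a,b)}=\frac1{b-a}\int_a^bL(t)\,dt$. A *positive spanning tree* of a network is a spanning tree whose edges all have positive definite weights.

## IV. Consensus on General Matrix-weighted Switching Networks

The sufficiency argument needs only the following restriction on the switching.

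**Assumption 1.** The Laplacian $L(t)$ takes finitely many values.

**Lemma 4.** *Fix $y\in\mathbb R^{dn}$. Every solution of (2) satisfies*

$$
\frac{d}{dt}\|x-y\|^2\le y^\top L(t)y . \tag{5}
$$

*Under Assumption 1, there is a $\delta>0$ such that every solution also satisfies*

$$
\frac{d}{dt}\|x\|^2\le-y^\top L(t)y\qquad\text{whenever }\|x(t)-y\|^2<2\delta . \tag{6}
$$

*Proof:* Inequality (5) follows from (3) and the identity

$$
-2(x-y)^\top Lx=y^\top Ly-x^\top Lx-(x-y)^\top L(x-y).
$$

By (4), inequality (6) asks that $y^\top Ly\le2z^\top Lz$ for all $z$ near $y$. For a single value $L$, this holds everywhere if $y^\top Ly=0$, and near $y$ by continuity if $y^\top Ly>0$. Intersect the finitely many neighborhoods. ∎

The first inequality gives a necessary condition for consensus, without Assumption 1.

**Theorem 5.** *If system (2) admits average consensus, then*

$$
\int_0^\infty y^\top L(t)y\,dt=\infty\qquad\text{for every }y\notin\mathcal R. \tag{7}
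$$

*Proof:* Suppose the integral is finite for some $y\notin\mathcal R$. Choose $s$ with $\int_s^\infty y^\top Ly\,dt<\operatorname{dist}(y,\mathcal R)^2$. By (5), the solution with $x(s)=y$ stays thereafter in a closed ball around $y$ that misses $\mathcal R$. It therefore does not converge to $x_f$. ∎

The two inequalities together give the converse.

**Theorem 6.** *Under Assumption 1, condition (7) implies that system (2) admits average consensus.*

*Proof:* Subtracting $x_f$, we may assume that $x(t)\in\mathcal R^\perp$ for all $t$. By (4), $x(t)$ has a limit point $y\in\mathcal R^\perp$ as $t\to\infty$, and $\|x(t)\|$ decreases to $\|y\|$. It suffices to show that $y=0$.

Suppose not, so that $y\notin\mathcal R$, and take $\delta$ from Lemma 4. Choose $s$ because $y$ is a limit point, and then $\tau>s$ by (7), such that

$$
\|x(s)-y\|^2<\delta,\qquad \|x(s)\|^2<\|y\|^2+\delta,\qquad \int_s^\tau y^\top L(t)y\,dt=\delta .
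$$

By (5), $\|x-y\|^2<2\delta$ throughout $[s,\tau]$. Hence (6) gives

$$
\|x(\tau)\|^2\le\|x(s)\|^2-\delta<\|y\|^2 ,
$$

which is impossible since $\|x(t)\|$ decreases to $\|y\|$. ∎

For piecewise constant switching, Theorem 6 also follows from [8, Corollary 4.1]. The next two remarks are not needed for the periodic criterion.

*Remark 7.* The inequality $y^\top Ly\le2z^\top Lz$ is linear in $L$. Lemma 4 and Theorem 6 therefore hold, with the same proofs, when $L(t)$ is a combination of finitely many fixed Laplacians with nonnegative, locally integrable coefficients. This includes all scalar weights $A_{ij}(t)=a_{ij}(t)I$. In that case (7) says that the edges with $\int_0^\infty a_{ij}\,dt=\infty$ form a connected graph, which is the criterion of Cao, Zheng and Zhou [9].

*Remark 8.* For completeness, we recover the two non-periodic theorems of [2]. Neither needs Assumption 1. Let $0=t_0<t_1<\cdots$ tend to infinity.

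(a) *If (2) admits average consensus, there are indices $0=k_0<k_1<\cdots$ with $\mathbf{null}(\widetilde L_{[t_{k_l},t_{k_{l+1}})})=\mathcal R$ for all $l$* [2, Theorem 10]. For fixed $k$, Lemma 1 gives

$$
\mathbf{null}(\widetilde L_{[t_k,t_j)})=\Big\{y:\int_{t_k}^{t_j}y^\top Ly\,dt=0\Big\}.
$$

These subspaces contain $\mathcal R$ and decrease with $j$, so they are eventually constant. By Theorem 5, their final value is $\mathcal R$. Now choose the indices successively.

(b) *Let $\Phi_l$ be the transition matrix over $[t_{k_l},t_{k_{l+1}}]$, for some indices $0=k_0<k_1<\cdots$. If the eigenvalues of every $\Phi_l^\top\Phi_l$ on its invariant subspace $\mathcal R^\perp$ are at most a fixed $q<1$, then (2) admits average consensus* [2, Theorem 12]. Indeed, $\|x-x_f\|^2$ is nonincreasing by (4), and each interval multiplies it by at most $q$. This is the argument of [2].

## V. Consensus on Periodic Matrix-weighted Switching Networks

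**Assumption 2.** There is a $T>0$ with $\mathcal G(t+T)=\mathcal G(t)$ for all $t\ge0$, and $[0,T)$ splits into finitely many intervals on each of which $\mathcal G(t)$ is constant.

Every network satisfying Assumption 2 of [2] satisfies this assumption. We can now prove the main theorem.

**Theorem 9** ([2, Theorem 13])**.** *Under Assumption 2, system (2) admits average consensus if and only if*

$$
\mathbf{null}(\widetilde L_{[0,T)})=\mathcal R .
$$

*Proof:* Assumption 1 holds, so average consensus is equivalent to (7) by Theorems 5 and 6. By periodicity,

$$
\int_0^{kT}y^\top L(t)y\,dt=kT\,y^\top\widetilde L_{[0,T)}\,y\qquad(k=1,2,\dots).
$$

By Lemma 1, condition (7) thus says that $\widetilde L_{[0,T)}y\ne0$ for every $y\notin\mathcal R$. Since $\widetilde L_{[0,T)}$ vanishes on $\mathcal R$, this is the stated condition. ∎

The graph-theoretic condition follows as in the time-invariant case [1].

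**Theorem 10** ([2, Theorem 14])**.** *Under Assumption 2, if the integral network over $[0,T)$ has a positive spanning tree, then system (2) admits average consensus.*

*Proof:* Let $\widetilde L_{[0,T)}y=0$. By (3) for the integral network, $y_i=y_j$ along every edge of the tree. Hence $y\in\mathcal R$, and Theorem 9 applies. ∎

*Remark 11.* The proof of Theorem 9 uses only the product rule, continuity and the existence of a limit point. It omits the following steps of the earlier proofs.

- The contraction proofs [2], [3] need the period map, an analysis of the case of equality, a uniform contraction factor and an iteration. The invariance principle needs continuous dependence on initial data and an analysis of the limiting solution. Our sufficiency proof considers only the given trajectory.
- The excitation proof [4], [6] factors $L(t)$ and passes through uniform complete observability on time windows. We need no factorization, no windows and no bound on $\|L(t)\|$.
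- The route through [7] first passes to discrete time and verifies that the matrix exponentials are paracontractions.
- The proof in [8], which covers more general flows, extracts a sequence of times for each mode and divides the modes into two classes. It then uses uniform continuity to bound from below the time spent in each of infinitely many crossings of an annulus. Here all of this is replaced by integrating (5) and (6) over one interval.

In return, our proof gives no explicit convergence rate. The excitation approach gives one, and also covers general continuously varying periodic weights; see [10].

## VI. Examples

We first revisit the example of [2], where $n=4$ and $d=2$. The nonzero weights of its three networks are

$$
\mathcal G_1:\ A_{12}=\begin{bmatrix}1&1\\1&2\end{bmatrix},\ A_{23}=\begin{bmatrix}1&1\\1&1\end{bmatrix};\qquad
\mathcal G_2:\ A_{24}=\begin{bmatrix}1&0\\0&2\end{bmatrix},\ A_{34}=\begin{bmatrix}1&0\\0&0\end{bmatrix};\qquad
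\mathcal G_3:\ A_{23}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
$$

Suppose the form (3) vanishes at $y$ for both $\mathcal G_1$ and $\mathcal G_2$. Then $y_1=y_2=y_4$, and $y_3-y_2$ is orthogonal to both $(1,1)^\top$ and $(1,0)^\top$. Hence $y\in\mathcal R$. On the other hand, agent 1 has a neighbor only in $\mathcal G_1$, and agent 4 only in $\mathcal G_2$. By Theorems 5 and 6, a measurable switching signal therefore yields average consensus exactly when it spends infinite total time in each of $\mathcal G_1$ and $\mathcal G_2$.

The second example shows that Assumption 1 cannot be replaced by boundedness in Theorem 6. Similar effects are known in adaptive control [10, §1]. Take $n=d=2$ and $\theta=\log(1+t)$, and put

$$
u=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\quad
w=\begin{bmatrix}-\sin\theta\\ \cos\theta\end{bmatrix},\quad
\rho=1+\frac1{1+t},\quad p=\rho w-\frac{u}{1+t},\quad A_{12}=\frac{pp^\top}{2\rho}.
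$$

The weight is bounded. The difference $e=x_1-x_2$ obeys $\dot e=-2A_{12}e$, and $e=\rho u$ is a solution because both sides equal $p/(1+t)$. Its norm stays above $1$, so consensus fails. However, $p-w\to0$, and for each $v\ne0$ we have $|v^\top w|\ge\|v\|/2$ on a set of times of infinite measure. Thus (7) holds.

## VII. Conclusion

For undirected networks with positive semi-definite weights that switch among finitely many values, two differential inequalities at a limit point show that average consensus is equivalent to condition (7). For periodic, piecewise constant networks, this is the null space criterion of Pan et al., and their spanning tree condition follows from it.
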